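# The Degree of Analytical Solutions to Low-Rank Covariance Recovery From Rank-One Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—A generic complex $N\times N$ positive semidefinite matrix of rank $K$ has $2NK-K^2$ degrees of freedom. Wang, Fang, Ma, Wang and Leus recover it analytically from rank-one measurements, using $N-K$ more than this number. We study how far this excess can be reduced to a smaller value $r$ when recovery is by a rational formula, whose degree is that of its common denominator. Let $N\ge K+2$ and $1\le r\le N-K$. For every choice of measurement vectors, the degree is at least $(N-r)/2$, and at least $N-r$ if the denominator is nonnegative. Their count is therefore exactly optimal among formulas with a nonnegative denominator of the same degree as theirs. We construct measurements attaining degree $O\big((N-r)\,4^{(N-K)/((K+1)r)}\big)$, which is optimal up to an absolute constant when $r\ge (N-K)/(K+1)$. For $K=1$ we prove that the exponential factor is also necessary. Thus phase retrieval by a formula of polynomial degree takes $2N+\Theta(N/\log N)$ measurements. All results concern noiseless data.**

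***Index Terms*—Covariance sketching, rank-one measurements, phase retrieval, closed-form recovery, lower bounds.**

## I. Introduction

Covariance sketching, phase retrieval and quantum tomography all require a low-rank positive semidefinite (PSD) matrix to be reconstructed from energy measurements. Wang *et al.* [1] showed that this can be done without iterations. By first computing the null space, they recover a matrix of size $N$ and rank $K$ from $(N-K)(2K+1)+K^2$ structured rank-one measurements. This exceeds the number of degrees of freedom by $N-K$. We ask how much of the excess an analytical solution needs.

Earlier results fall into two groups. The first concerns identifiability. For $K=1$, Finkelstein [2] showed that $2N$ rank-one measurements determine almost every signal, and Xu [3] showed that fewer never do. The second group gives explicit reconstructions. For $K=1$ there is a linear formula using $N^2$ measurements [4] and an elementary one using $3N-2$ [5], and Király and Ehler [6] studied algebraic inversion at the identifiability threshold. If the sensing matrices may have higher rank, one can read off $K$ rows and complete the matrix by a Schur complement [7], so no excess is needed. We know of no earlier trade-off between degree and sample size that holds for all rank-one designs.

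In this letter we establish such a trade-off. For every rank, each measurement saved relative to [1] raises a lower bound on the degree (Theorem 2). A new design matches this bound up to a constant until only a fraction $1/(K+1)$ of the excess remains (Theorem 1). Beyond that point the degree of our formula grows exponentially, and for $K=1$ we prove that every design has the same exponent or a worse one (Theorem 3).

## II. Problem Formulation

Let $R=XX^H$ with $X\in\mathbb C^{N\times K}$. A *design* is a list of vectors $a_1,\dots,a_M\in\mathbb C^N$. It produces the data $y=\mathcal A(R)$, where

$$y_m=a_m^HRa_m=\|X^Ha_m\|^2 .$$

Throughout, we write

$$n=N-K\ge2,\qquad d=2NK-K^2,\qquad M=d+r,\qquad 1\le r\le n .$$

Here $d$ is the real dimension of the set of PSD matrices of rank $K$, and $r$ is the *excess*. Note that $M<d+n^2=N^2$.

An *analytical solution* consists of a real polynomial $q$ and a matrix of polynomials $P$ such that

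$$q(y)\,R=P(y)\quad\text{for all }X,\tag{1}$$

and $q(y)\neq0$ for at least one $X$. Then $R=P(y)/q(y)$ for almost every $X$. The *degree* of the solution is $\delta=\deg q$. We call the denominator *nonnegative* if $q(y)\ge0$ for all $X$. Let $\delta_K(N,r)$ be the least degree over all designs of excess $r$.

We may assume that $q$ and $P$ are homogeneous, of degrees $\delta$ and $\delta+1$. To see this, replace $R$ by $\lambda R$ in (1), compare powers of $\lambda$, and keep the highest homogeneous part of $q$ that does not vanish on all data. This preserves nonnegativity and does not increase the degree.

Fix a unitary matrix $V=[v_1\ \cdots\ v_N]$. Call its first $K$ columns *anchors* and collect them in $V_0$. Put

$$G=V_0^HRV_0,\qquad c(u)=V_0^HRu,\qquad y(u)=u^HRu .$$

If $G$ is invertible, then so is $X^HV_0$, and

$$u^HRw=c(u)^HG^{-1}c(w)\quad\text{for all }u,w.\tag{2}$$

The measurements of [1] determine $G$ and every $c(v_j)$ linearly. By (2), that design has an analytical solution with $r=n$ and the nonnegative denominator $\det G$, of degree $K$.

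## III. Proposed Method

The design of [1] spends $2K+1$ measurements on each remaining column of $V$, which carries only $2K$ real unknowns. We spend $2K$ on most columns. Only a fraction of about $2/(K+1)$ of these columns are then left with an unknown sign, and one further measurement resolves a whole group of signs.

Two ingredients are borrowed. Double differences are used to cancel squared norms in sensor self-calibration [8], and resolving many signs with one measurement is Finkelstein's device [2].

### A. Measurement Design

Divide $v_{K+1},\dots,v_N$ into $o$ *ordinary* vectors, $g$ *pilots* and $p$ *passengers*, where

$$o+g+p=n,\qquad p\le (K-1)\lfloor g/2\rfloor .\tag{3}$$

Arrange the pilots in pairs, leaving at most one unpaired, and assign at most $K-1$ passengers to each pair.

Each pilot has $2K-1$ *offsets* $h_1,\dots,h_K,b_1,\dots,b_{K-1}$. We take $h_k=v_k$ for the first pilot of a pair and for an unpaired pilot, and $h_k=iv_k$ for the second pilot of a pair. The list $b_1,\dots,b_{K-1}$ starts with the passengers of the pair. Any remaining position $l$ is filled by $b_l=(1+i)v_l$.

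Finally, partition the pilots into $\ell$ groups of size at most $t$, and put $h_*=(1+i)v_K$. We measure the following vectors.

1. For the anchors: $v_k$, $v_k+v_l$ and $v_k+iv_l$, where $k<l$.
2. For each ordinary vector $u$: $u$, $u+v_k$ and $u+iv_k$, where $k\le K$.
3. For each pilot $z$: $z$, and $z+w$ for each offset $w$.
4. For each passenger $b$ and each of its two pilots $z$: $z+h_k+b$, where $k\le K$.
5. For each group: $h_*$ plus the sum of its pilots.

The total is

$$M=K^2+(2K+1)o+2Kg+2Kp+\ell=d+o+\ell .\tag{4}$$

### B. Recovering $R$

Items 1 and 2 give $G$, and $c(u)$ for every ordinary $u$, as linear functions of $y$. For a passenger $b$ we have

$$y(z+h_k+b)-y(z+h_k)-y(z+b)+y(z)=2\operatorname{Re}(h_k^HRb).\tag{5}$$

The first pilot gives $\operatorname{Re}c(b)$ and the second gives $\operatorname{Im}c(b)$. Hence $c(w)$ is linear in $y$ for every offset $w$.

For a pilot $z$ we seek $\gamma=G^{-1}c(z)$. Equivalently, we seek the null vector $z-V_0\gamma$ of $R$. By (2), each offset gives the equation

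$$\operatorname{Re}\big(c(w)^H\gamma\big)=\tfrac12\big(y(z+w)-y(z)-c(w)^HG^{-1}c(w)\big).$$

Regard $\gamma$ as a vector in $\mathbb R^{2K}$, and write these equations as $W\gamma=\beta$. The matrix $W$ has size $(2K-1)\times 2K$ and is linear in $y$. We also have $\gamma^T\Gamma\gamma=y(z)$, where $\Gamma$ is the real symmetric matrix representing $G$.

Let $\nu$ be the vector of signed maximal minors of $W$, so that $W\nu=0$. Let $\gamma_0$ solve the square system

$$W\gamma_0=\beta,\qquad \nu^T\Gamma\gamma_0=0,$$

whose determinant is $\pm\nu^T\Gamma\nu$. If $W$ has full row rank and $G\succ0$, then

$$\gamma=\gamma_0+\theta\nu,\qquad \theta^2=\frac{y(z)-\gamma_0^T\Gamma\gamma_0}{\nu^T\Gamma\nu}.$$

Put $\kappa=(\det G)\,\nu^T\Gamma\nu$. By Cramer's rule, $\kappa$, $\kappa\gamma_0$ and $\kappa^3\theta^2$ are polynomials in $y$ of degree $O(K)$. Setting $\mu=\kappa^2$, $\alpha=\mu\gamma_0$ and $\eta=\mu\theta$, and restoring the index $z$, we get

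$$\gamma_z=\frac{\alpha_z+\eta_z\nu_z}{\mu_z}.\tag{6}$$

Here $\alpha_z$, $\nu_z$, $\mu_z$ and $\eta_z^2$ are real polynomials in $y$ of degree $O(K)$. Only the sign of $\eta_z$ is unknown.

Now fix a group, and let $y_*$ be its measurement from item 5. Let $\gamma_*\in\mathbb R^{2K}$ represent $(1+i)e_K$. For a vector of signs $\sigma=(\sigma_z)$ indexed by the group, define

$$\gamma^\sigma=\gamma_*+\sum_z\frac{\alpha_z+\sigma_z\eta_z\nu_z}{\mu_z},\qquad 
F_\sigma=\Big(\prod_z\mu_z\Big)^2\big(y_*-(\gamma^\sigma)^T\Gamma\gamma^\sigma\big),$$

and

$$Q=\sum_\sigma\prod_{\sigma'\ne\sigma}F_{\sigma'},\qquad 
Q_z=\sum_\sigma\sigma_z\eta_z\prod_{\sigma'\ne\sigma}F_{\sigma'} .\tag{7}$$

Viewed as polynomials in $y$ and the symbols $\eta_z$, both expressions are unchanged when any one symbol changes sign. They therefore involve only the squares $\eta_z^2$, and so are polynomials in $y$. For a group of $t'$ pilots, their degrees are $O(Kt'2^{t'})$.

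The true values satisfy $F_{\mathbf 1}=0$, so only the terms with $\sigma=\mathbf 1$ survive in (7). Thus

$$Q=\prod_{\sigma\ne\mathbf 1}F_\sigma,\qquad Q_z=\eta_zQ.\tag{8}$$

The next result shows that all the required divisions are legitimate.

*Proposition 1:* For almost every $X$, the matrix $G$ is invertible, every $W$ has full row rank, and every $Q$ is nonzero.

*Proof:* See Appendix A. □

**Algorithm 1: Recovery with pilots and passengers**

1. Compute $G$ and the ordinary vectors $c(u)$ linearly. Compute the passenger vectors $c(b)$ from (5).
2. For each group, evaluate (7) and set $\eta_z=Q_z/Q$.
3. Compute $\gamma_z$ from (6) and set $c(z)=G\gamma_z$.
4. Obtain $V^HRV$, and hence $R$, from (2).

## IV. Sample Complexity and Degree Analysis

### A. Degree of the Proposed Solution

*Theorem 1:* There is an absolute constant $C$ such that, for all $K\ge1$, $n\ge2$ and $1\le r\le n$,

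$$\delta_K(N,r)\le C\,(N-r)\,4^{\,n/((K+1)r)} .$$

A solution with a nonnegative denominator attains this bound.

*Proof:* Let $\Pi$ be the product of all the $\mu_z$ and of the polynomials $Q$ of all the groups. Then $\Pi\,c(v_j)$ is a polynomial in $y$ for every $j$. By (2) and Proposition 1, identity (1) holds for almost every $X$ with

$$q=\Pi^2\det G,\qquad \deg q=O(K+Kg2^t).\tag{9}$$

By continuity it holds for every $X$. It remains to choose the parameters.

Suppose first that $r\ge n/(K+1)$. Put $s=n-r$ and $J=\lceil s/K\rceil$. Then $J\le r$, because $s\le Kr$. Take

$$g=2J,\qquad p=s-J,\qquad o=r-J,$$

and let each pair be a group. Condition (3) holds, and (4) gives excess $r$. Since $KJ\le s+K=N-r$, the degree in (9) is $O(N-r)$.

Suppose next that $r<n/(K+1)$. Take

$$o=0,\qquad g=\min\{n,\,2\lceil n/(K+1)\rceil\},\qquad p=n-g,$$

and use $r$ groups of nearly equal size. Again (3) holds and the excess is $r$. Moreover,

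$$t=\lceil g/r\rceil\le \frac{2n}{(K+1)r}+3,\qquad Kg\le2N\le4(N-r).$$

Substituting these bounds in (9) completes the proof. □

### B. A Lower Bound for Every Rank

Finkelstein [2] proved that recovering *every* rank-one matrix takes at least $3N-2$ measurements, by choosing a signal on which many measurements vanish. A formula is allowed to fail at such signals. We show that a denominator of low degree cannot vanish at all of them.

*Theorem 2:* Let $K\ge1$, $n\ge2$ and $1\le r\le n$. Every analytical solution for a design of excess $r$ has degree

$$\delta\ge (N-r)/2 .$$

If its denominator is nonnegative, then $\delta\ge N-r$.

*Proof:* Let $f(X)=q(\mathcal A(XX^H))$. This is a nonzero polynomial, homogeneous of degree $\delta$ in the entries of $X$ and of degree $\delta$ in their conjugates.

First, $f(X)\ne0$ implies $\operatorname{rank}X=K$. Otherwise, (1) applies to $R+\lambda ww^H$ for all $w$ and all $\lambda\ge0$. Let $\Lambda$ be the derivative of $P/q$ at $\mathcal A(R)$. Differentiating at $\lambda=0$ gives $ww^H=\Lambda\mathcal A(ww^H)$. The matrices $ww^H$ span the Hermitian matrices, so $\mathcal A$ is injective on that space. This contradicts $M<N^2$.

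Second, the vectors $a_m$ span $\mathbb C^N$. Otherwise, adding to a column of $X$ a large vector orthogonal to all of them would change $R$ but not $y$. This would force $f(X)=0$ for every $X$. After reordering and an invertible change of coordinates, we may therefore assume that $y_m$ is the squared norm of row $m$ of $X$, for $m\le N$.

Choose a monomial of $f$, and let $S$ be the set of rows that it involves. Then $|S|\le2\delta$.

If $f\ge0$, we can choose the monomial so that $|S|\le\delta$. Multiply the rows of $X$ by independent uniform phases and average $f$. The result is nonzero, since $f\ge0$ and $f\not\equiv0$. The monomials that survive have the same degree in each row as in its conjugate, so each involves at most $\delta$ rows.

Setting the rows outside $S$ to zero leaves the chosen monomial intact. Hence some $X$ has $f(X)\ne0$ and vanishes outside $S$. This $X$ has rank $K$, so the real derivative of $X\mapsto XX^H$ has rank $d$ there. Near $X$ we have $XX^H=P(y)/q(y)$, so the derivative of $X\mapsto y$ has rank at least $d$.

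On the other hand, $N-|S|$ of the measurements are squared norms of zero rows, and their derivatives vanish. Thus $M-(N-|S|)\ge d$, that is, $|S|\ge N-r$. Both bounds follow. □

Theorem 2 shows that a nonnegative denominator of degree at most $K$ forces $r\ge N-K$. So the count in [1] cannot be lowered by even one measurement within that class. Together, Theorems 1 and 2 give

$$\delta_K(N,r)=\Theta(N-r)\qquad\text{for }\ \frac{N-K}{K+1}\le r\le N-K,\tag{10}$$

with constants independent of $N$, $K$ and $r$.

### C. An Exponential Lower Bound for Rank One

For $K=1$, we show that a suitable set of $2N-1$ measurements leaves exponentially many complex candidates. The other $r$ measurements must separate all of them.

From now on, products, powers and quotients of vectors are taken entrywise.

*Proposition 2:* Let $N\ge2$, let $E$ be a set of size $2N-1$, and let $L\subseteq\mathbb C^E$ be a subspace of dimension $N$. Suppose that the products $xz$, with $x\in L$ and $z\in\bar L$, are dense in $\mathbb C^E$. Then for generic $y$, the equation $xz=y$ has at least $2^{N-1}$ solutions in $L\times\bar L$, counted modulo $(x,z)\sim(\lambda x,z/\lambda)$.

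*Proof:* See Appendix B. □

When $L$ comes from the incidence matrix of a graph, these solutions are realizations of a rigid framework in the plane. In that setting, Jackson and Owen [9] proved the bound for planar graphs and conjectured it in general. We need it for arbitrary $L$, because a good design may be very degenerate.

*Theorem 3:* For $N\ge3$ and $1\le r\le N-1$,

$$\delta_1(N,r)\ \ge\ \tfrac12\,2^{(N-1)/r}-1 .$$

*Proof:* Let $A$ have rows $a_m^H$, and extend $\mathcal A$ complex-linearly, so that

$$\mathcal A(xz^T)=(Ax)(\bar Az).$$

Identity (1) holds for $R=xz^T$ whenever $z=\bar x$. Being polynomial, it holds for all $x,z\in\mathbb C^N$.

The complex matrices of rank at most one form an irreducible variety $\mathcal R$ of dimension $2N-1$. By (1), $\mathcal A$ is injective on the dense open part of $\mathcal R$ where $q\circ\mathcal A\ne0$. Hence some set $E$ of $2N-1$ measurements is algebraically independent on $\mathcal R$.

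Fix generic values $y_E$ of these measurements. They are attained by a finite number $D$ of matrices in $\mathcal R$. None of these matrices satisfies $q\circ\mathcal A=0$, because that subset has smaller dimension. Finiteness also implies that the rows of $A$ indexed by $E$ form a matrix of rank $N$. Proposition 2, applied to its column space, gives

$$D\ge2^{N-1}.\tag{11}$$

Now regard the other $r$ coordinates of $y$ as unknowns, and consider the equations

$$\mathcal A(P(y))=q(y)\,y,\qquad\text{all }2\times2\text{ minors of }P(y)\text{ vanish}.\tag{12}$$

They have degree at most $2\delta+2$. By (1), the $D$ matrices give $D$ distinct solutions with $q(y)\ne0$. Conversely, a solution with $q(y)\neq0$ gives the matrix $P(y)/q(y)\in\mathcal R$, whose measurements are $y$. So (12) has exactly $D$ solutions in the open set $q\ne0$, and they are isolated.

By Bézout's inequality [10, Sec. 12.3], a system of degree at most $\Delta$ in $r$ unknowns has at most $\Delta^r$ isolated solutions. Therefore $D\le(2\delta+2)^r$, and (11) gives the result. □

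For $K=1$, the exponential factor in Theorem 1 is also $2^{(N-1)/r}$. Consequently,

$$\log_2\delta_1(N,r)=\frac{N-1}{r}+O(\log N),\qquad 1\le r\le N-1.\tag{13}$$

In particular, formulas of degree $N^{O(1)}$ exist if and only if $r=\Omega(N/\log N)$.

Estimate (13) remains valid if each entry of $R$ has its own denominator, because multiplying the denominators together costs only a factor $N^2$ in degree.

## V. Examples

Take $N=1000$ and $K=10$, so that $d=19{,}900$. The design of [1] uses $20{,}890$ measurements and has degree $10$. Our design with $90$ pairs of pilots and $810$ passengers uses $19{,}990$ measurements, and each of its groups has only four sign patterns. By Theorem 2, every formula using that many measurements has degree at least $455$, or at least $910$ if its denominator is nonnegative.

Next take $N=1001$ and $K=1$. With $3001$ measurements, degree one suffices. With $2501$, the degree is at least $251$. With $2011$, it is at least $2^{99}-1$ for every design, although $2002$ measurements already identify almost every signal.

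## VI. Conclusion

The sample size of [1] is exactly optimal for nonnegative denominators of degree at most $K$. Its excess can be divided by $K+1$, and throughout that range the least degree is given by (10). For rank one, (13) describes the entire range and places the threshold for polynomial degree at $2N+\Theta(N/\log N)$ measurements.

We have not proved that the exponential factor in Theorem 1 is necessary when $K\ge2$. The lower bounds apply to rational formulas and do not constrain iterative or branching algorithms. The sensitivity of Algorithm 1 to noise is also left open.

## Appendix A: Proof of Proposition 1

The vectors $X^Hv_j\in\mathbb C^K$ can be chosen freely, and $G$ is invertible for almost every choice. For a pilot, consider the $2K$ vectors

$$X^Hh_1,\dots,X^Hh_K,\quad X^Hb_1,\dots,X^Hb_{K-1},\quad X^Hh_* .\tag{14}$$

They form a real basis of $\mathbb C^K$ when $X^Hv_k=e_k$ for $k\le K$ and $X^Hb_l=(1+i)e_l$ for $l<K$. This choice is consistent with the filled positions of the list. Their real determinant is thus a nonzero polynomial, and they form a basis for almost every $X$.

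These conditions involve only anchors and passengers. Fix the images of those vectors so that the conditions hold for every pilot.

The row of $W$ belonging to an offset $w$ is the functional

$$\gamma\mapsto\operatorname{Re}\big((X^Hw)^HX^HV_0\gamma\big).$$

Since $X^HV_0$ is invertible, $W$ has full row rank. In particular, $\mu_z\ne0$.

Put $\xi_z=X^Hz=X^HV_0\gamma_z$. Let $\omega_z$ be a unit normal to the real hyperplane spanned by the images of the offsets of $z$. Changing the sign of $\eta_z$ reflects $\xi_z$ in this hyperplane. Up to a nonzero factor, $F_\sigma$ therefore equals

$$\Big\|X^Hh_*+\sum_z\xi_z\Big\|^2-\Big\|X^Hh_*+\sum_z\xi_z-2\sum_{\sigma_z=-1}\langle\xi_z,\omega_z\rangle\omega_z\Big\|^2,$$

where $\langle\cdot,\cdot\rangle$ is the real inner product.

This is a polynomial in the free vectors $\xi_z$, with linear part

$$4\sum_{\sigma_z=-1}\langle\xi_z,\omega_z\rangle\langle X^Hh_*,\omega_z\rangle .$$

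Because (14) is a basis, $\langle X^Hh_*,\omega_z\rangle\ne0$. So for $\sigma\neq\mathbf 1$ we have $F_\sigma\ne0$ almost everywhere. Equation (8) and Fubini's theorem complete the proof. □

## Appendix B: Proof of Proposition 2

For nonempty $S\subseteq E$, let $\rho(S)$ be the dimension of the projection of $L$ to $\mathbb C^S$. The projected products $xz$ lie in a variety of dimension at most $2\rho(S)-1$, and they are dense in $\mathbb C^S$. Hence

$$|S|\le2\rho(S)-1.\tag{15}$$

In particular, no coordinate vanishes identically on $L$.

*Step 1: Replacing $\bar L$ by $L$.* We use the following known result. Let $L_1,L_2\subseteq\mathbb C^E$ be subspaces that lie in no coordinate hyperplane and satisfy $\dim L_1+\dim L_2=|E|+1$. Then, for generic $y$, the number of solutions of $xz=y$ in $L_1\times L_2$, modulo scaling, depends only on the matroids of $L_1$ and $L_2$ [11]. It is the stable intersection number of one Bergman fan with the negative of the other; see also [12, Thm. 3.6.1 and Ch. 4].

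Conjugation preserves linear dependence among coordinates, so $L$ and $\bar L$ have the same matroid. It therefore suffices to count solutions in $L\times L$.

*Step 2: Choosing a base point.* We claim that some $u\in L$ without zero entries satisfies, for all $\tau\in\mathbb C^E$,

$$\tau u\in L\ \text{ and }\ \tau^2u\in L\quad\Longrightarrow\quad \tau\text{ is a constant vector}.\tag{16}$$

Suppose not. Then every such $u$ admits a nonconstant $\tau$. Classify the pairs $(u,\tau)$ by the partition of $E$ into the level sets of $\tau$. There are finitely many partitions. So for one of them, say $S_1,\dots,S_h$ with $h\ge2$, the constructible set of pairs projects dominantly to $L$.

By generic smoothness, this projection has a holomorphic section $u\mapsto\tau(u)$ on a nonempty open subset of $L$. Fix $u$ in this subset. Differentiating $\tau u\in L$ and $\tau^2u\in L$ in a direction $\dot u\in L$ gives

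$$p_1=\dot\tau u+\tau\dot u\in L,\qquad p_2=2\tau\dot\tau u+\tau^2\dot u\in L,\tag{17}$$

and hence

$$\tau^2\dot u=2\tau p_1-p_2.\tag{18}$$

By (18), the space $U=L+\tau L$ is invariant under multiplication by $\tau$. Each indicator vector $\mathbf 1_{S_j}$ is a polynomial in $\tau$. Therefore

$$U=\bigoplus_j\mathbf 1_{S_j}L,\qquad \dim U=\sum_j\rho(S_j).$$

Let $Z\subseteq U$ be the $h$-dimensional span of the vectors $\mathbf 1_{S_j}u$. Since $\dot\tau$ is constant on each $S_j$, we have $\dot\tau u\in Z$. The first relation in (17) now gives $\tau L\subseteq L+Z$, so $U=L+Z$. Thus $L'=L\cap Z$ has dimension

$$\dim L'=N+h-\dim U .$$

If $\dot u\in L'$, then both vectors in (17) lie in $L'$. By (18), the space $L'+\tau L'$ is also invariant under $\tau$. It contains $u$ and lies in $Z$, so it equals $Z$.

The map $L'\times L'\to Z$ given by $(a,b)\mapsto a+\tau b$ is therefore onto. Its kernel contains $(\tau u,-u)$ and $(\tau^2u,-\tau u)$, which are independent because $\tau$ is nonconstant. It follows that

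$$h\le2(N+h-\dim U)-2,$$

or equivalently

$$\sum_j\big(2\rho(S_j)-1\big)\le2N-2 .$$

By (15), the left side is at least $|E|=2N-1$. This contradiction proves (16).

*Step 3: Counting solutions near $(u,u)$.* Fix $e\in E$, and let $L_0=\{v\in L:v_e=0\}$, a space of dimension $N-1$. Write

$$x=w+v,\qquad z=w-v,$$

with $w\in L$ near $u$ and $v\in L_0$ near $0$. Distinct pairs $(w,v)$ are inequivalent under scaling. Indeed, preserving $x_e=z_e$ forces $\lambda=\pm1$, and $\lambda=-1$ leaves the neighborhood.

Since $u$ has no zero entries, there is a holomorphic entrywise square root near $u^2$ that takes the value $u$ there. The equation $xz=y$ becomes $\sqrt{w^2-v^2}=\sqrt y$, and

$$\sqrt{w^2-v^2}-u=(w-u)-\frac{v^2}{2u}+O\big(\|(w-u,v)\|^3\big).\tag{19}$$

Split $\mathbb C^E$ into $L$ and a complement. The $N$ components of (19) along $L$ have linear part $w-u$. The other $N-1$ components have no linear part, and their quadratic parts are the coordinates of $-v^2/(2u)$ modulo $L$.

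These linear and quadratic forms vanish together only at the origin. Indeed, if $v^2/u\in L$, then (16) shows that $\tau=v/u$ is constant, and $v_e=0$ gives $v=0$.

When the leading forms of a square holomorphic system have only the trivial common zero, its local multiplicity is the product of their degrees [10, Sec. 12.4]. Here that product is $2^{N-1}$. So every generic $y$ sufficiently close to $u^2$ has $2^{N-1}$ inequivalent solutions near $(u,u)$. With Step 1, this proves the proposition. □
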